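# Finite Convergence and the Exact Order of the Conjugate Gradient Method for Time-Invariant Linear-Quadratic Control Problems

Claude

*Autonomous unpublished manuscript*

*Abstract*—Lasdon, Mitter, and Waren gave a control problem which the conjugate gradient method solves in two steps. This paper determines how far such behavior extends. The problems considered are linear-quadratic, with constant coefficients, a finite horizon, $n$ states, $m$ controls, and a uniformly positive Hessian. Exact arithmetic is assumed.

From a constant starting control, the method either terminates within $m(4n+1)$ steps or never terminates. In the second case the $k$th root of the error in the objective stays between two positive multiples of $k^{-2/\nu}$, where $\nu$ is rational and $1/(2n)\le\nu\le m/2$. Both extremes occur. The same alternative, with a different step count, holds for every start built from polynomials and exponentials. No genericity assumption is needed. For almost every initial state, $\nu$ is given by an explicit formula.

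Termination for all starting controls and initial states occurs exactly when the eigenvalues of the Popov function do not depend on frequency. At most $m(n+1)$ steps are then needed, and this number is attained for every $n$ and $m$.

## I. Introduction

This paper concerns the limits on the speed of the conjugate gradient method [2] in optimal control. Lasdon, Mitter, and Waren [1] studied its speed on linear-quadratic problems and made two observations which are taken up here. In a problem with one state, they found that every iterate is an exponential times a polynomial. In another they obtained the optimum in two steps, although the control space has infinite dimension. It is natural to ask which problems share the second property, how late termination can occur, and how fast a run can be if it does not terminate.

Upper bounds on the error are well understood. Convergence is superlinear for a compact perturbation of the identity [3], and the decay of the eigenvalues gives a rate [4]–[6]. Recent estimates of this kind, with numerical evidence of sharpness, appear in [7]. Power laws for the eigenvalues of the second variation of a control problem are obtained in [8], [9].

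Eigenvalues alone cannot give a lower bound for a specified run. The error also depends on the components of the first gradient along the eigenfunctions, which might vanish or be extremely small. Sharpness results such as [10] therefore choose these components or impose conditions on them. In a control problem they are fixed by the data and the starting control.

It is shown in Section III that, for constant coefficients and starts of the form noticed in [1], no such conditions are needed. Every run either terminates early or obeys matching upper and lower bounds at all steps. In particular, no nonterminating run reduces the error faster than $k^{-4nk}$, apart from a factor exponential in $k$. Section IV computes the exponent for almost every initial state and characterizes the problems on which the method always terminates. Examples are given in Section V.

The upper bounds follow the usual argument of [4], [5]. The lower bound for individual runs and the results on termination appear to be new. The lower bound is reduced to a question of rational approximation to a meromorphic function, for which estimates in the opposite direction are known [11]. Two classical devices are used: isolating the dominant term of an exponential sum [12], and counting the winding of a rational function, as in [13].

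## II. The Problem and the Algorithm

### A. Problem Formulation

The problem is to minimize, over $u\in L^2([0,T];\mathbb R^m)$,

$$J(u)=\int_0^T\left(\tfrac12x'Qx+x'Su+\tfrac12u'Ru+b_1'x+b_2'u\right)dt+\tfrac12x(T)'Fx(T)+b_3'x(T) \tag{1}$$

subject to

$$\dot x=Ax+Bu,\qquad x(0)=c\in\mathbb R^n. \tag{2}$$

All data are real and constant, $0<T<\infty$, a prime denotes transposition, and $Q,R,F$ are symmetric. Put

$$\mathcal A=\begin{bmatrix}A&0\\-Q&-A'\end{bmatrix},\qquad \mathcal B=\begin{bmatrix}B\\-S\end{bmatrix},\qquad \mathcal C=\begin{bmatrix}S'&B'\end{bmatrix}.$$

Let $y=(x,\psi)$, where $\psi$ is the adjoint variable. The Hessian $H$ of $J$ is given by

$$Hv=Rv+\mathcal Cy,\qquad \dot y=\mathcal Ay+\mathcal Bv,\qquad x(0)=0,\quad\psi(T)=Fx(T). \tag{3}$$

The gradient $g(u)$ is given by the same equations with $v=u$ and $x(0)=c$, and with $b_2$, $-b_1$, $b_3$ added to the output, to $\dot\psi$, and to $\psi(T)$, respectively.

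**It is assumed throughout that $H\ge hI$ for some $h>0$.** The operator $H-R$ is compact. Hence the eigenvalues of $R$ belong to the spectrum of $H$, and the rest of that spectrum consists of isolated eigenvalues.

A *quasi-polynomial* is a finite sum of terms $t^je^{\sigma t}a$, with $\sigma$ and the vector $a$ possibly complex. The numbers $\sigma$ which occur are its *exponents*. For a quasi-polynomial starting control $u_0$, let $\Sigma$ consist of zero, the exponents of $u_0$, and the eigenvalues of $\mathcal A$. Let $\ell=|\Sigma|$, so that $\ell\le2n+1$ if $u_0$ is constant. By (3), every $H^jg(u_0)$ is a quasi-polynomial with exponents in $\Sigma$.

### B. Algorithm

With $g_k=g(u_k)$ and $s_0=-g_0$, the method takes $u_{k+1}$ to minimize $J$ along $u_k+\alpha s_k$ and sets

$$s_{k+1}=-g_{k+1}+\frac{\|g_{k+1}\|^2}{\|g_k\|^2}s_k.$$

It terminates when $g_k=0$. Let $u^*$ be optimal, let $E_k=J(u_k)-J(u^*)$, and let $\mu$ be the spectral measure of $H$ for the vector $g_0$. It is standard [2], [5] that

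$$E_k=\min\left\{\tfrac12\int \pi(\lambda)^2\,\frac{d\mu(\lambda)}{\lambda}:\ \deg\pi\le k,\ \pi(0)=1\right\}. \tag{4}$$

The method terminates exactly when $\mu$ has finite support, and the number of steps is then the number of atoms. Otherwise the minimizing polynomial has $k$ zeros, all in $[h,\|H\|]$.

The right side of (4) is also a lower bound for every method whose $k$th iterate lies in $u_0$ plus the span of its first $k$ gradients. The lower bounds below therefore apply to all such methods.

### C. The Popov Function

With $G(s)=(s-A)^{-1}B$, the Popov function is

$$\Phi(s)=R+\mathcal C(s-\mathcal A)^{-1}\mathcal B=R+S'G(s)+G(-s)'S+G(-s)'QG(s).$$

It satisfies $\Phi(-s)=\Phi(s)'$ and is Hermitian on the imaginary axis.

Rellich's theorem [14, ch. II] states that a holomorphic matrix function which is Hermitian for real arguments has, near a real point, holomorphic eigenvalues and a holomorphic basis of eigenvectors. Applied to $\Phi(i/\varepsilon)$, it gives eigenvalues $\varphi_1(s),\dots,\varphi_m(s)$ holomorphic at infinity. These will be called *branches*. Each nonconstant branch has the form

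$$\varphi(s)=r+as^{-p}+O(s^{-p-1}),\qquad a\ne0, \tag{5}$$

where $r$ is an eigenvalue of $R$. The positive integer $p$ is its *order*. Let $\mathcal P_r$ be the set of orders of the nonconstant branches tending to $r$.

Define also $\delta(s)=\det(s-\mathcal A)$ and

$$\Pi(s,\lambda)=\begin{bmatrix}s-\mathcal A&-\mathcal B\\ \mathcal C&R-\lambda\end{bmatrix},\qquad M(\lambda)=\mathcal A-\mathcal B(R-\lambda)^{-1}\mathcal C.$$

The polynomial $\chi=\det\Pi$ satisfies

$$\chi(s,\lambda)=\delta(s)\det(\Phi(s)-\lambda)=\det(R-\lambda)\det(s-M(\lambda)). \tag{6}$$

Let $D=d/dt$. If $Hv=\lambda v$, then $\Pi(D,\lambda)$ annihilates $(y,v)$. Multiplication by the adjugate gives

$$\chi(D,\lambda)v=0. \tag{7}$$

**Lemma 1**

Every $p\in\mathcal P_r$ is at most $2n$. If $r$ is a simple eigenvalue of $R$, then $p$ is even.

*Proof:* Suppose that exactly $j$ branches are identically $r$. The coefficient of $(\lambda-r)^j$ in $\det(\Phi(s)-\lambda)$ is, up to sign, the product of $\varphi(s)-r$ over the other branches. It is not identically zero, and it vanishes at infinity to order at least $p$. By (6) it is a polynomial divided by $\delta$, which has degree $2n$. Hence $p\le 2n$.

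If $r$ is simple, only one branch tends to $r$. Since $\Phi(-s)=\Phi(s)'$, that branch is even. ∎

## III. Convergence

**Theorem 1**

Let $u_0$ be a quasi-polynomial. Exactly one of the following holds.

1) The method terminates in at most $m(2n+\ell)$ steps.

2) There are positive constants $\nu,c_1,c_2$, depending on the problem and on $u_0$, such that

$$c_1k^{-2/\nu}\le E_k^{1/k}\le c_2k^{-2/\nu}\qquad\text{for all }k\ge1. \tag{8}$$

In case 2, $\nu=\sum_r\rho_r$, where $r$ runs over the distinct eigenvalues of $R$ and each $\rho_r$ is zero or the reciprocal of a member of $\mathcal P_r$. In particular,

$$\frac1{2n}\le\nu\le\frac m2. \tag{9}$$

The proof uses three further lemmas.

### A. The Form of the Resolvent

Let $\mathcal M$ be the field of germs of functions of $w$ which are meromorphic at infinity. Fix a finite set $\mathcal D$ of positive integers. For $d\in\mathcal D\cup\{0\}$, let $\mathcal E_d$ be the ring of finite sums

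$$X(w)=\sum_ja_j(w)e^{P_j(w)},\qquad a_j\in\mathcal M, \tag{10}$$

in which each $P_j$ is a linear combination of monomials $w^l$ with $l\in\mathcal D$ and $l\le d$. Thus $\mathcal E_0=\mathcal M$.

If $X\ne0$, the $P_j$ may be taken distinct and the $a_j$ nonzero. On all but finitely many rays from the origin, the leading term of every difference $P_j-P_l$, $j\neq l$, has nonzero real part. On such a ray one term of (10) dominates, and so

$$\big|\log|X(w)|\big|=O(|w|^d+\log|w|). \tag{11}$$

**Lemma 2**

Let $g$ be a real quasi-polynomial, let $f(\lambda)=\int_0^Tg'(H-\lambda)^{-1}g\,dt$, and let $r$ be an eigenvalue of $R$. There is a positive integer $q$, divisible by every member of $\mathcal P_r$, with the following property. For $\mathcal D=\{q/p:p\in\mathcal P_r\}$ and some $d\in\mathcal D\cup\{0\}$, the function $f(r+w^{-q})$ is a quotient of two elements of $\mathcal E_d$.

*Proof:* Write $g=L\zeta$, where $\dot\zeta=\Omega\zeta$ and $L,\Omega$ are constant matrices. For nonreal $\lambda$, the function $v=(H-\lambda)^{-1}g$ satisfies

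$$v=(R-\lambda)^{-1}(L\zeta-\mathcal Cy).$$

Following the device of [15], adjoin the equation $\dot z=-\Omega'z+L'v$, $z(0)=0$. Then $D(\zeta'z)=g'v$, so that $f(\lambda)=\zeta(T)'z(T)$.

The triple $(\zeta,y,z)$ solves a homogeneous linear system. Its matrix $\hat M(\lambda)$ is rational in $\lambda$ and block triangular, with diagonal blocks $\Omega$, $M(\lambda)$, and $-\Omega'$. The only unknown initial value is $\psi(0)$, which must satisfy the $n$ linear equations $\psi(T)=Fx(T)$.

These equations are nonsingular. Indeed, a solution with $\zeta=0$ gives $Hv=\lambda v$, hence $v=0$, and hence $y=0$ by (3). By Cramer's rule, $f$ is a quotient of two polynomials in the entries of $e^{T\hat M(\lambda)}$.

By Puiseux's theorem, $q$ can be chosen, divisible as required, so that all eigenvalues $s(w)$ of $\hat M(r+w^{-q})$ belong to $\mathcal M$. The Jordan form over $\mathcal M$ shows that the entries of $e^{T\hat M}$ are linear combinations of the functions $e^{Ts(w)}$, with coefficients in $\mathcal M$.

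If $s(w)$ is bounded at infinity, then $e^{Ts(w)}\in\mathcal M$. Otherwise $s(w)$ is an eigenvalue of $M$, and $\delta(s(w))\ne0$ for large $w$. By (6), some branch satisfies $\varphi(s(w))=r+w^{-q}$ identically. This branch is nonconstant and tends to $r$, so (5) gives $s^p=aw^q(1+O(1/s))$. Therefore

$$s(w)=a^{1/p}w^{q/p}+O(1)$$

for a suitable choice of the root. The remainder is holomorphic at infinity, and thus $e^{Ts(w)}\in\mathcal E_{q/p}$. ∎

### B. Bounds for Monic Polynomials

In this subsection $\tau$ is a finite positive measure on $[-1,1]$ whose support can accumulate only at zero. The norm in $L^2(\tau)$ is $\|\cdot\|_\tau$. The number of atoms with $|t|\ge\varepsilon$ is $\mathcal N(\varepsilon)$.

**Lemma 3**

Suppose that $\mathcal N(\varepsilon)=O(\varepsilon^{-\rho})$ with $\rho>0$. There is a constant $C$ such that, for every $N\geq1$, some monic polynomial $P$ of degree $N$, with zeros in $\operatorname{supp}\tau\cup\{0\}$, satisfies $\|P\|_\tau\le(C/N)^{N/\rho}$.

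*Proof:* List the nonzero atoms $t_1,t_2,\dots$ by decreasing modulus, and continue with zeros if the list ends. Then $|t_j|\le C_1j^{-1/\rho}$. The polynomial $P=\prod_{j\le N}(t-t_j)$ vanishes at $t_1,\dots,t_N$. On the rest of the support,

$$|P|\le\prod_{j\le N}2|t_j|\le(2C_1)^N(N!)^{-1/\rho}.\qquad ∎$$

The next lemma is the main step.

**Lemma 4**

Let $q$ be a positive integer. Suppose that, for large $|w|$,

$$\Theta(w)=\int\frac{d\tau(t)}{t-w^{-q}}$$

is a quotient of two elements of $\mathcal E_d$, and that $d\in\mathcal D\cup\{0\}$ is least with this property. Put $\rho=d/q$. Then:

1) $\mathcal N(\varepsilon)=O(\varepsilon^{-\rho})$.

2) If $\rho>0$, there is $\kappa>0$ such that every real monic polynomial $P$ of any degree $N\ge1$ satisfies $\|P\|_\tau\ge(\kappa/N)^{N/\rho}$.

*Proof:* Write $\Theta=U/V$. Each small nonzero atom $t$ gives a pole of $\Theta$, and hence a zero of $V$, of modulus $|t|^{-1/q}$. If $d=0$, then $V$ has no large zeros. If $d>0$, then $\log|V|\le C|w|^d$. Jensen's formula for the annulus $w_0\le|w|\le2\varrho$ then shows that $V$ has $O(\varrho^d)$ zeros with $w_0\le|w|\le\varrho$. This proves part 1.

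Now let $d>0$. The support of $\tau$ is infinite, since otherwise $\Theta\in\mathcal M$. The idea is that a very small $\|P\|_\tau$ would produce a rational function which winds too often for its degree.

*Step 1: Isolating one exponential.* Let $d_-$ be the predecessor of $d$ in $\mathcal D\cup\{0\}$. Write

$$U=\sum_\alpha U_\alpha e^{\alpha w^d},\qquad V=\sum_\alpha V_\alpha e^{\alpha w^d},\qquad U_\alpha,V_\alpha\in\mathcal E_{d_-},$$

where $\alpha$ runs over one finite set of complex numbers. Put $W_{\alpha\beta}=U_\alpha V_\beta-V_\alpha U_\beta$. By (11), there is a ray $\arg w=\theta$ with the following properties:

- $\sin q\theta\ne0$;
- for distinct indices, $(\alpha-\beta)e^{id\theta}$ has nonzero real and imaginary parts;
- each nonzero function $X$ among the $V_\alpha$ and $W_{\alpha\beta}$ satisfies $\log|X|=o(|w|^d)$ on the ray.

Among the indices with $V_\beta\ne0$, fix the one which maximizes $\operatorname{Re}(\beta e^{id\theta})$. Some $W_{\alpha\beta}$ is nonzero, since otherwise $\Theta=U_\beta/V_\beta$, contrary to the choice of $d$. Among these $\alpha$, fix the one which maximizes $\operatorname{Re}(\alpha e^{id\theta})$. Since $W_{\beta\beta}=0$, the number $\gamma=\alpha-\beta$ is nonzero. On the ray,

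$$V=V_\beta e^{\beta w^d}(1+o(1)),\qquad UV_\beta-VU_\beta=W_{\alpha\beta}e^{\alpha w^d}(1+o(1)).$$

Consequently

$$\Gamma:=\frac{V_\beta(V_\beta\Theta-U_\beta)}{W_{\alpha\beta}}=e^{\gamma w^d}(1+o(1)). \tag{12}$$

Let $K>0$ be a constant, to be fixed in Step 4, and put $\Lambda=2|\gamma|K+1$. Let $I_N$ be the segment of the ray on which $KN\le|w|^d\le2KN$. The estimates below are uniform on $I_N$ as $N\to\infty$. On this segment, $\Theta$, $U_\beta$, $V_\beta$, $W_{\alpha\beta}$, and $1/W_{\alpha\beta}$ are all bounded by $e^{o(N)}$, while

$$|\Gamma|\ge\tfrac12e^{-(\Lambda-1)N}. \tag{13}$$

*Step 2: Approximating the lower-order sums.* Let $X$ be one of $U_\beta,V_\beta,W_{\alpha\beta}$, written as in (10). Drop from the Laurent series of each $a_j$ the powers below $w^{-N}$, and replace $e^{P_j}$ by $\sum_{l<N}P_j^l/l!$. The result is a rational function of degree $O(N)$ which does not depend on $K$.

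The two truncation errors are $O((w_0/|w|)^N)$, for a fixed $w_0$, and at most $e^{|P_j|}(e|P_j|/N)^N$. On $I_N$ one has $|w|\to\infty$ and $|P_j|=o(N)$. The total error is therefore $O(e^{-\Lambda N})$.

*Step 3: Approximating $\Theta$.* Let $P$ be the monic polynomial of degree $N$ with least norm. It is an orthogonal polynomial, so its zeros are real. With $z=w^{-q}$,

$$\Theta-\frac1{P(z)}\int\frac{P(z)-P(t)}{t-z}\,d\tau(t)=\frac1{P(z)}\int\frac{P(t)}{t-z}\,d\tau(t). \tag{14}$$

The function subtracted from $\Theta$ is rational in $w$, of degree at most $qN$. The right side is bounded by $C\|P\|_\tau|\operatorname{Im}z|^{-N-1}$. On $I_N$,

$$|\operatorname{Im}z|\ge|\sin q\theta|\,(2KN)^{-1/\rho}.$$

Define $\kappa$ by $(2K\kappa)^{1/\rho}=|\sin q\theta|e^{-\Lambda}$. Suppose that

$$\|P\|_\tau\le(\kappa/N)^{N/\rho} \tag{15}$$

for infinitely many $N$. For these $N$, the right side of (14) is $O(N^{1/\rho}e^{-\Lambda N})$.

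*Step 4: Counting the winding.* Substitute the four rational approximations into the definition of $\Gamma$. This gives a rational function $\Gamma_N$ of degree at most $C_0N$, where $C_0$ does not depend on $K$. By the bounds in Step 1, $|\Gamma_N-\Gamma|\le e^{-\Lambda N+o(N)}$. It follows from (12) and (13) that

$$\Gamma_N=e^{\gamma w^d}(1+o(1))\quad\text{on }I_N.$$

Thus $\Gamma_N$ has no zero or pole on $I_N$. The change of its argument along $I_N$ has modulus

$$|\operatorname{Im}(\gamma e^{id\theta})|\,KN+o(1).$$

On the other hand, each linear factor of its numerator or denominator changes argument by less than $\pi$ along a segment. The total change is therefore at most $2\pi C_0N$. This is a contradiction if $K$ is fixed larger than $2\pi C_0/|\operatorname{Im}(\gamma e^{id\theta})|$.

Hence (15) holds for only finitely many $N$. The least norm is positive for every $N$, so part 2 follows after $\kappa$ is decreased. ∎

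### C. Proof of Theorem 1

Choose $0<\eta<1$ so that the intervals $[r-2\eta,r+2\eta]$ are disjoint. Let $\tau_r$ be the restriction of $\mu$ to $[r-\eta,r+\eta]$, translated by $-r$.

For $g=g_0$, the function $f$ of Lemma 2 is $\int d\mu(t)/(t-\lambda)$. The part of this integral from outside $[r-\eta,r+\eta]$ is holomorphic at $r$, and so becomes an element of $\mathcal M$ when $\lambda=r+w^{-q}$. Lemma 4 therefore applies to $\tau_r$. It gives a number $\rho_r$ of the stated form.

Put $\nu=\sum_r\rho_r$, and call $r$ *active* if $\rho_r>0$. Only a finite number $k_0$ of atoms of $\mu$ lie farther than $\eta$ from every active $r$.

*The case $\nu=0$.* Here $\mu$ has finite support, so $g_0$ is a finite sum of eigenfunctions with distinct eigenvalues. Their number is the number of steps. Each is a polynomial in $H$ applied to $g_0$, and is thus a quasi-polynomial with exponents in $\Sigma$.

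For $\sigma\in\Sigma$, let $j(\sigma)\ge0$ be its multiplicity as a zero of $\delta$. By (6), the coefficient of $\lambda^m$ in $\chi$ is $\pm\delta(s)$. Hence $\partial_s^{j(\sigma)}\chi(\sigma,\lambda)$ has degree exactly $m$ in $\lambda$. Apart from at most $m\ell$ values of $\lambda$, every $\sigma\in\Sigma$ therefore has multiplicity at most $j(\sigma)$ in $\chi(\cdot,\lambda)$.

By (7), the eigenfunctions in the sum which belong to the nonexceptional values satisfy $\delta(D)v=0$. The solutions of this equation form a space of dimension $2nm$. Since the eigenfunctions are independent, there are at most $m\ell+2nm$ in all.

*The case $\nu>0$: upper bound.* For large $k$ and each active $r$, take the polynomial of Lemma 3 for $\tau_r$, of degree

$$N_r=\lfloor(k-k_0)\rho_r/\nu\rfloor,$$

in the variable $\lambda-r$. Multiply these polynomials together, and include $k_0$ linear factors vanishing at the remaining atoms.

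The product is monic, has degree at most $k$, and has all its zeros in $[h,\|H\|]$. Its modulus at zero is at least $\min(1,h)^k$. Each linear factor is bounded by $\|H\|$ on the spectrum. After normalization at zero, (4) gives

$$E_k\le C^k\sum_{r\ \mathrm{active}}(C/N_r)^{2N_r/\rho_r}.$$

Since $N_r/\rho_r=k/\nu+O(1)$, the upper bound in (8) follows.

*The case $\nu>0$: lower bound.* The minimizer $\pi$ in (4) has $k$ zeros. For some active $r$, at most $k\rho_r/\nu$ of them lie within $2\eta$ of $r$. Form the monic polynomial with these zeros. Multiply it by a power of $\lambda-r$ to obtain a polynomial $P$ of degree $N=\lceil k\rho_r/\nu\rceil$.

Every other zero of $\pi$ is at distance at least $\eta$ from $[r-\eta,r+\eta]$. On that interval, therefore, $|\pi|\ge(\eta/\|H\|)^k|P|$. Lemma 4 gives

$$2E_k\ge\|H\|^{-1}(\eta/\|H\|)^{2k}(\kappa/N)^{2N/\rho_r}.$$

Since $N/\rho_r=k/\nu+O(1)$, the lower bound in (8) follows.

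Finally, by Lemma 1 each positive $\rho_r$ is at least $1/(2n)$ and at most half the multiplicity of $r$. This gives (9). ∎

## IV. Further Results

### A. The Typical Exponent

Let $\rho_r^*=1/\min\mathcal P_r$, with $\rho_r^*=0$ when $\mathcal P_r$ is empty, and put

$$\nu^*=\sum_r\rho_r^*. \tag{16}$$

This number depends only on $\Phi$. It is unaffected by the horizon, the terminal cost, and the linear terms.

**Theorem 2**

Suppose that $\nu^*>0$.

1) The upper bound in (8) holds with $\nu=\nu^*$ for every $u_0\in L^2$.

2) Fix a quasi-polynomial $u_0$ and all data except $c$. Then (8) holds with $\nu=\nu^*$ for every $c$ outside a finite union of proper affine subspaces of $\mathbb R^n$.

*Proof:* The construction in Section III-C assigns a number $\rho_r(g)\le\rho_r^*$ to every real quasi-polynomial $g$. By Lemmas 3 and 4, it is the least $\rho\geq0$ for which the atoms of $g$ near $r$ satisfy $\mathcal N(\varepsilon)=O(\varepsilon^{-\rho})$. An atom of a sum is an atom of one of the summands. Hence, if $\rho_r^*>0$, the quasi-polynomials with $\rho_r(g)<\rho_r^*$ form a linear space $\mathcal L_r$.

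*Every eigenvalue not belonging to $R$ is excited by some initial state.* The part of $g_0$ which is linear in $c$ is $g^c=\mathcal Cy^c$, where

$$\dot y^c=\mathcal Ay^c,\qquad x^c(0)=c,\qquad \psi^c(T)=Fx^c(T).$$

If $v$ and $y$ are related by (3), differentiation gives $D(x'\psi^c-\psi'x^c)=v'g^c$. Thus

$$(g^c,v)=c'\psi(0).$$

Let $v$ be an eigenfunction whose eigenvalue $\lambda$ is not an eigenvalue of $R$. Then $\dot y=M(\lambda)y$ and $v=-(R-\lambda)^{-1}\mathcal Cy$, which force $\psi(0)\ne0$. So $\lambda$ is an atom of $g^c$ for one of the $n$ coordinate vectors $c$.

It follows that $H$ has $O(\varepsilon^{-\rho_r^*})$ distinct eigenvalues with $\varepsilon\le|\lambda-r|\le\eta$. The proof of the upper bound in Theorem 1 used only such counts, so part 1 follows.

*The eigenvalue count is attained.* Take a branch $\varphi$ tending to $r$, of order $p=1/\rho_r^*$. Let $e(s)$ be an eigenvector for it, holomorphic and nonzero at infinity. Let $Z(s)$ be the polynomial part of $s^pe(s)$. Then $(\Phi-\varphi)Z=O(1/s)$.

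Fix a nonzero $\xi\in C_c^\infty(0,T)$. For large $\omega$, put $\xi_\omega=\xi e^{i\omega t}$ and

$$v=\delta(D)Z(D)\xi_\omega,\qquad y=\operatorname{adj}(D-\mathcal A)\,\mathcal BZ(D)\xi_\omega.$$

These complex-valued functions have compact support and satisfy the differential equation and boundary conditions in (3). Also $\|v\|$ is at least a positive multiple of $\omega^{2n+p}$. The Fourier transform of $(H-\varphi(i\omega))v$ at frequency $\sigma$ is

$$\delta(i\sigma)\,[\Phi(i\sigma)-\varphi(i\omega)]\,Z(i\sigma)\,\hat\xi(\sigma-\omega).$$

The factor multiplying $\hat\xi$ is a polynomial in $\sigma$ of fixed degree with bounded coefficients. For $|\sigma-\omega|\le\omega/2$ it is $O(\omega^{2n-1}(1+|\sigma-\omega|))$, because $d\varphi/ds=O(s^{-p-1})$. Since $\hat\xi$ decreases faster than any power, Plancherel's theorem gives

$$\|(H-\varphi(i\omega))v\|\le C\omega^{-p-1}\|v\|.$$

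As $H$ is self-adjoint, it has a spectral point $\lambda(\omega)$ within $C\omega^{-p-1}$ of $\varphi(i\omega)$. By (5),

$$|\lambda(\omega)-r|^{-1/p}=|a|^{-1/p}\omega+O(1).$$

For small $\varepsilon$, the number of distinct eigenvalues with $\varepsilon\le|\lambda-r|\le\eta$ is therefore at least a positive multiple of $\varepsilon^{-\rho_r^*}$.

Consequently $g^c\notin\mathcal L_r$ for at least one coordinate vector $c$. The set of $c$ for which $g_0\in\mathcal L_r$ is thus empty or a proper affine subspace. Outside the union of these sets, $\nu=\nu^*$. ∎

### B. Finite Convergence

**Theorem 3**

Fix all data except $c$. The following are equivalent.

1) The eigenvalues of $\Phi(s)$ do not depend on $s$.

2) The method terminates for every $c$ and every $u_0\in L^2$.

3) For some quasi-polynomial $u_0$, it terminates for a set of $c$ of positive measure.

When these hold, at most $m_0(n+1)$ steps are needed, where $m_0\le m$ is the number of distinct eigenvalues of $R$. For every $n$ and $m$, some such problem requires exactly $m(n+1)$ steps from $u_0=0$.

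*Proof:* Clearly 2 implies 3. By Theorem 2, statement 3 implies $\nu^*=0$, which is statement 1.

Assume 1. The following consequence of Kronecker's canonical form [16, ch. XII] will be used. The right null space of a linear matrix pencil has a polynomial basis with independent leading coefficient vectors, whose degrees are the right minimal indices. The sum of all right and left minimal indices is at most the rank of the coefficient of $s$.

Let $r$ have multiplicity $j$ in $R$. For large imaginary $s$, the Hermitian matrix $\Phi(s)-r$ has nullity $j$. Hence so does the pencil $\Pi(s,r)$. With $\mathcal J=\begin{bmatrix}0&I\\-I&0\end{bmatrix}$, the matrix $\mathcal{JA}$ is symmetric, and

$$\begin{bmatrix}\mathcal J&0\\0&I\end{bmatrix}\Pi(s,r)=\begin{bmatrix}s\mathcal J-\mathcal{JA}&\mathcal C'\\ \mathcal C&R-r\end{bmatrix}.$$

Transposing this pencil is the same as replacing $s$ by $-s$. Its left and right minimal indices therefore coincide. The coefficient of $s$ has rank $2n$, so the right indices have sum at most $n$.

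Each basis vector $(Y(s),Z(s))$ satisfies

$$(s-\mathcal A)Y=\mathcal BZ,\qquad \mathcal CY+(R-r)Z=0. \tag{17}$$

The first equation gives $\deg Y<\deg Z$. The second then puts the leading coefficient of $Z$ in $\ker(R-r)$. These $j$ leading coefficients form a basis of that kernel.

Collect the columns $Z$ for all $r$ into an $m\times m$ matrix $\mathcal Z(s)$. Their leading coefficients are independent. Hence $\det\mathcal Z$ is nonzero, and its degree is at most $m_0n$.

By (3) and (17), $Z(D)\xi\in\ker(H-r)$ for every $\xi\in C_c^\infty(0,T)$. A function $v$ orthogonal to all the spaces $\ker(H-r)$ must therefore satisfy $\mathcal Z(-D)'v=0$ as a distribution. By the Smith normal form, the solutions of this system form a space of dimension $\deg\det\mathcal Z$. Thus the spectrum of $H$ has at most $m_0+m_0n$ points. This proves 2 and the bound.

To attain the bound, take $A=\operatorname{diag}(1,\dots,n)$ and $R=\operatorname{diag}(1,\dots,m)$. Let all entries of $B$ and $b_2$ be one, and let $Q,S,b_1,b_3$ vanish. Let $\mathcal G$ map a single control channel to its contribution to $x(T)$. The Gramian $W=\mathcal{GG}^*$ is positive definite. Choose

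$$F=W^{-1/2}\operatorname{diag}(1,\dots,n)W^{-1/2},$$

so that $FWz_j=jz_j$ for some $z_j\ne0$, $j=1,\dots,n$. Note that $H\ge I$.

For each $j$, the equation $\sum_{l=1}^m(\lambda-l)^{-1}=1/j$ has $m$ distinct real roots. Each root is an eigenvalue of $H$, with an eigenfunction $v$ whose $l$th channel is $\mathcal G^*z_j/(\lambda-l)$. For $u_0=0$,

$$(g_0,v)=(b_2,v)+c'e^{A'T}z_j,$$

which is nonzero for almost every $c$. This gives $mn$ distinct atoms.

The constant function is not a combination of $e^{-t},\dots,e^{-nt}$. Hence each channel $l$ carries a function in $\ker\mathcal G$ with nonzero integral. It is an eigenfunction for the eigenvalue $l$ and is not orthogonal to $g_0$. This gives $m$ more atoms. ∎

The two-step problem of [1] has $n=m=1$ and $\Phi(s)=1+1/s-1/s=1$. It is the smallest extremal case of Theorem 3.

## V. Examples

*Example 1.* The first numerical problem in [1] is

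$$\dot x_1=x_2,\quad \dot x_2=-x_2+u,\quad x(0)=(0,-1),\quad J=\int_0^1(x_1^2+x_2^2+0.005u^2)\,dt.$$

Here $\Phi(s)=0.01-2/s^2$ and

$$\chi(s,\lambda)=(s^2-1)\big((0.01-\lambda)s^2-2\big).$$

Since $\chi(0,\lambda)=2$, (7) shows that no eigenfunction has the exponent zero. For $u_0=0$, however, $x_1=e^{-t}-1$ and $g_0$ contains the term $2t$. The run therefore never terminates. By Theorem 1, $E_k^{1/k}$ stays between two positive multiples of $k^{-4}$.

*Example 2.* Both ends of (9) occur. For a chain of $n$ integrators with output $x_1$ and cost $\frac12\int(x_1^2+u^2)\,dt$,

$$\Phi(s)=1+(-1)^ns^{-2n},\qquad \nu^*=1/(2n).$$

For the scalar system $\dot x=\sum_{l=1}^m u^{(l)}$ with cost $\frac12\int\big(x^2+\sum_l l\,(u^{(l)})^2\big)dt$, the branches are $l-s^{-2}+O(s^{-4})$, and $\nu^*=m/2$.

By Theorem 2, these values are attained from $u_0=0$ for almost every initial state. Idle states or controls may be added to obtain any pair $n,m$.

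*Example 3.* Termination does not require $H-R$ to have finite rank, and a natural preconditioner can destroy it. With two controls $u=(v_1,v_2)$, let

$$\dot x=-x+v_2,\qquad J=\int_0^T\big(v_1^2+v_2^2+v_1(v_2-2x)\big)dt.$$

When $x(0)=0$, one has $\|v_2-2x\|^2=\|v_2\|^2-2x(T)^2$, so $H\ge I$. Also

$$R=\begin{bmatrix}2&1\\1&2\end{bmatrix},\qquad \Phi(s)=\begin{bmatrix}2&\frac{s-1}{s+1}\\[2pt] \frac{s+1}{s-1}&2\end{bmatrix}.$$

The eigenvalues of $\Phi$ are 1 and 3. The method therefore terminates within four steps from every start, although $H-R$ contains a Volterra operator of infinite rank.

Now change the control coordinates so that the control weight becomes the identity. The new Popov function is $R^{-1/2}\Phi R^{-1/2}$. Its coefficient of $1/s$ is nonzero and it is Hermitian on the imaginary axis, so some branch has order one. Hence $\nu^*=1$. From $u_0=0$ and almost every initial state, $E_k^{1/k}$ is now of order $k^{-2}$, the slowest order possible with two controls.

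*Example 4.* The restriction on $u_0$ in Theorem 1 cannot be relaxed to analyticity. If $\nu^*>0$, there are orthonormal eigenfunctions $v_1,v_2,\dots$ whose eigenvalues are distinct and are not eigenvalues of $R$. These functions and $u^*$ come from linear differential systems with constant coefficients, so they are entire in $t$.

Take $u_0=u^*+\sum_j a_jv_j$ with all $a_j\ne0$. Using in (4) the polynomial which vanishes at the first $k$ eigenvalues gives

$$0<E_k\le C^k\sum_{j>k}a_j^2,\qquad k\ge1.$$

If the $a_j$ decrease rapidly enough, $u_0$ is entire and $E_k$ lies below any prescribed positive sequence.

## VI. Conclusion

For finite-horizon linear-quadratic problems with constant coefficients and a uniformly positive Hessian, the finite convergence found in [1] holds for all initial states and starts exactly when the Popov function has constant eigenvalues. The sharp step count is then $m(n+1)$. From a quasi-polynomial start, a run which has not stopped by step $m(2n+\ell)$ never stops. Its error is then $k^{-2k/\nu}$ up to a factor exponential in $k$, and no method confined to the span of its gradients improves on this order.

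The constants in (8) have not been determined, and the count $m(2n+\ell)$ for individual runs is not claimed to be sharp. Time-varying and nonlinear systems, and the effect of integration errors, are not covered.
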